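\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\sg}{\mathcal{S}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\ww}[1]{\widehat{#1}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}

\title{The topological types of eigensets of bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An eigenset of a bilinear control system in $\R^d$ is a nontrivial compact set $D$ whose orbit at each time $t>0$ is $e^{tR}D$. We classify eigensets topologically for $d\ge2$, assuming a compact convex control range and accessibility on the sphere. Apart from two explicit degenerate families of systems, every eigenset is carried onto one of $d+1$ models by a homeomorphism of $\R^d$ fixing the origin. All the models occur, and the correct one is determined by the dimensions of two linear subspaces. This holds although an eigenset need not be star-shaped and can have a fractal boundary.
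\end{abstract}

\section{Introduction}

Let $d\ge 2$ and let $\Sigma$ be the bilinear control system
\begin{equation}\label{system}
\dot x=F(u(t))x,\qquad F(u)=A+\sum_{i=1}^m u_iB_i,
\end{equation}
in $\R^d$, with measurable controls taking values in a compact convex set $U\subset\R^m$. Suppose that its radial projection $\ww\Sigma$ to the unit sphere is accessible. Viscovini \cite{V} proved that $\Sigma$ then has an \emph{eigenset}: a compact set $D\not\subset\{0\}$ such that, for some $R\in\R$,
\begin{equation}\label{eigen}
\oo_t(D)=e^{tR}D\qquad\text{for all }t>0.
\end{equation}
Here $\oo_t(D)$ consists of the endpoints of the trajectories of duration $t$ that start in $D$. It is also observed in \cite{V} that one system can have many different eigensets, and that they need not be star-shaped. We ask which shapes are possible. Can an eigenset be disconnected, have handles or cavities, or be knotted?

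The answer is given by the sets
\begin{equation}\label{models}
T_0=\{x;\ \Vert x\Vert^2\le x_1\},\qquad
T_k=\{x;\ \Vert x\Vert^2\le\Vert(x_1,\dots,x_k)\Vert\},\quad 1\le k\le d.
\end{equation}
In $\R^3$ these are a ball with the origin on its boundary, two balls touching at the origin, a solid torus whose hole is pinched to the origin, and a ball centered at the origin. We prove in Theorem \ref{main} that, outside two degenerate families of systems, every eigenset $D$ is carried onto exactly one of these $d+1$ sets by a homeomorphism of $\R^d$ fixing the origin.

The model is found by linear algebra. Let $p$ be the largest dimension of a subspace contained in the cone $[0,\infty)D$, and let $q$ be the largest dimension of a subspace that misses $D\setminus\{0\}$. Then either $p+q=d$ and the model is $T_p$, or $p+q=d-1$ and the model is $T_0$. In the two degenerate families the matrices $F(u)-R\,Id$ are skew-symmetric for a common inner product, or are multiples of a single planar spiral field. Their eigensets are described explicitly, so the classification covers all systems satisfying the hypothesis of \cite{V}. As a consequence, the interior of every invariant control set of an accessible $\ww\Sigma$ is homeomorphic to $\R^{d-1}$ or to some $S^{k-1}\times\R^{d-k}$.

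Eigensets in discrete time were studied by Barnsley and Vince \cite{BV}. They show that a compact irreducible family of matrices has one eigenvalue and a star-shaped eigenset, and they also exhibit countably infinite eigensets. Taking convex hulls and polars leads to the invariant bodies of Dranishnikov, Konyagin and Protasov and to Barabanov norms (see \cite[Section 5]{BV}), but erases the topology that concerns us. In continuous time, Gronski \cite{G} classified closed attainable sets in the plane up to homeomorphism, under mild restrictions, and Davydov \cite{D} studied the local regularity of the boundaries of attainable sets of generic systems. Colonius and Kliemann \cite{CK} described the control sets on projective space through the generalized eigenspaces of interior elements of the system semigroup. The closest results in higher dimension that we know are those of San Martin and Santana \cite{SS} and Santana \cite{S}, who determine the homotopy types of Lie semigroups with nonempty interior in semisimple groups and of their invariant control sets on flag manifolds.

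A homotopy type does not determine a set up to homeomorphism, and still less its position in $\R^d$. The usual way to recognize a ball is to find a flow that contracts the set into its interior; see for instance Galashin, Karp and Lam \cite{GKL}. The system need not supply such a flow: in Example \ref{rough} every continuous feedback has a nonzero equilibrium. In the same example there are eigensets in $\R^3$ whose boundaries have Hausdorff dimension greater than $2$. We therefore use a flow only for star-shaped sets. An arbitrary eigenset $D$ is joined to $[0,1]D$ by a finite chain of invariant sets, each close to the next, and we prove that close invariant sets have the same topological type.

Section \ref{prelim} fixes the notation, treats the degenerate systems and states the tool that we borrow from topology. The classification occupies Section \ref{results}. We introduce a strict reachability relation in Section \ref{relation}, classify the invariant star sets in Section \ref{particular}, and compare nearby invariant sets in Section \ref{nearby}. Section \ref{general} contains the main theorem, its consequences and the examples.

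\section{Preliminaries}\label{prelim}

Write $X=\R^d\setminus\{0\}$ and $\pi(x)=x/\Vert x\Vert$. An invertible matrix $g$ acts on $S^{d-1}$ by $\ww g(\theta)=\pi(g\theta)$. We denote by $\varphi_u^t$ the transition matrix of \eqref{system} from time $0$ to time $t$. Throughout, $\ww\Sigma$ is accessible, which means that all its forward and backward orbits have nonempty interior in $S^{d-1}$. Eigensets then exist by \cite{V}.

The span of an eigenset is forward invariant, so by accessibility it is $\R^d$. Hence \eqref{eigen} gives a constant $c$ such that
\begin{equation}\label{growth}
e^{tR}\le\sup_u\Vert\varphi_u^t\Vert\le c\,e^{tR}\qquad(t\ge0).
\end{equation}
In particular all eigensets have the same exponent $R$. Put
$$\mm=F(U)-R\,Id,\qquad \sg=\{e^{-tR}\varphi_u^t;\ t\ge0,\ u\text{ a control}\}.$$
Then $\sg$ is the semigroup of transition matrices of the equations $\dot x=M(t)x$ with $M(t)\in\mm$ measurable, and it is bounded by \eqref{growth}. A subset $Y$ of $\R^d$ is called \emph{invariant} if $\sg Y\subset Y$. Every eigenset is invariant. If $0\in\mm$, then conversely every compact invariant set not contained in $\{0\}$ is an eigenset.

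Let $\mathfrak g$ be the Lie algebra generated by $\mm$, and let $G\supset\sg$ be the corresponding connected Lie group of matrices, with its Lie group topology. The orbits of $G$ on $S^{d-1}$ have nonempty interior, so they are open and $G$ is transitive on $S^{d-1}$.

\begin{definition}
The system $\Sigma$ is \emph{conformal} if there is an inner product for which all elements of $\mm$ are skew-symmetric. It is \emph{spiral} if $d=2$ and $\mm=[0,1]Z$, where $Z$ has nonreal eigenvalues with negative real part. Otherwise it is \emph{nondegenerate}.
\end{definition}

The first example of \cite{V} is nondegenerate, and the second is spiral.

\begin{proposition}\label{trichotomy}
\begin{enumerate}
\item If $\Sigma$ is conformal, its eigensets are the compact sets $D\not\subset\{0\}$ that are unions of spheres centered at $0$ for the corresponding inner product, radius zero being allowed.
\item If $\Sigma$ is spiral, its eigensets are the compact sets $D\not\subset\{0\}$ that are unions of arcs $\{e^{tZ}x;\ t\ge0\}\cup\{0\}$.
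\item If $\Sigma$ is nondegenerate, then $G$ is transitive on $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the conformal case $\overline\sg$ is a closed subsemigroup of a compact group. It is thus a group, and it contains $G$. The orbits of $G$ are the spheres in question, and each element of $\sg$ maps each sphere onto itself. This gives the first item. The second follows from $0\in\mm$.

Suppose that $G$ is not transitive on $X$. Since it is transitive on rays, no orbit contains a ray. If $d\ge3$, the stabilizer $H$ of a ray is connected, because $G/H=S^{d-1}$ is simply connected. It acts on the ray through a proper connected subgroup of $(0,\infty)$, hence trivially. The orbit of a point of the ray is then a continuous image of $G/H$. It is compact and spans $\R^d$, so $G$ is bounded and preserves an inner product. Thus $\Sigma$ is conformal.

Let $d=2$. No element of $\mathfrak g$ has a nonzero real eigenvalue, so $x\notin\mathfrak gx$ and $\dim\mathfrak gx\le1$ for all $x\in X$. If $\dim\mathfrak g\ge2$, each $x\in X$ is annihilated by a nonzero $Z_x\in\mathfrak g$, which must be nilpotent with image $\R x$. For pairwise independent $x,y,z$, the vectors $Z_xz$ and $Z_yz$ are then independent, a contradiction. Thus $\mathfrak g=\R Z$, and transitivity on the circle forces $Z$ to have nonreal eigenvalues. If they are imaginary, $\Sigma$ is conformal. Otherwise choose the sign of $Z$ so that their real part is negative, and write $\mm=[a,b]Z$. By \eqref{growth}, $a=0$, and $\Sigma$ is spiral.
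\end{proof}

\begin{definition}
Two subsets of $\R^d$ are \emph{equivalent}, written $D\approx D'$, if a homeomorphism of $\R^d$ fixing $0$ maps $D$ onto $D'$. We denote by $p(D)$ the largest dimension of a linear subspace contained in $[0,\infty)D$, and by $q(D)$ the largest dimension of a linear subspace disjoint from $D\setminus\{0\}$. As in \cite{V}, $D$ is a \emph{star set} if $[0,1]D=D$.
\end{definition}

Clearly $p(D)+q(D)\le d$. The models \eqref{models} are pairwise inequivalent: radial projection shows that $T_0\setminus\{0\}$ is contractible, and that $T_k\setminus\{0\}$ has the homotopy type of $S^{k-1}$ for $k\ge1$.

We write $\intr\sg$ for the interior of $\sg$ in $G$. It is an ideal, that is, $\sg(\intr\sg)\sg\subset\intr\sg$. We use the accessibility theorem \cite{SJ} on $G$ in the following form.

\begin{proposition}\label{krener}
If $\mm'\subset\mm$ generates $\mathfrak g$ and $\epsilon>0$, then $\intr\sg$ contains a product $e^{t_1M_1}\cdots e^{t_nM_n}$ with $M_i\in\mm'$, $t_i>0$ and $\sum t_i<\epsilon$.
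\end{proposition}

The topological tool is the deformation theorem of Edwards and Kirby \cite{EK}, in its version respecting a locally flat submanifold (also stated in \cite[Section 1]{L}). Let $L=\R^{d-1}\times[0,\infty)$.

\begin{theorem}\label{deformation}
Let $C\subset O\subset\R^d$, with $C$ compact and $O$ open, and let $\epsilon>0$. There is $\delta>0$ with the following property. Every open embedding $f:O\to\R^d$ that moves points by at most $\delta$ and satisfies $f^{-1}(L)=O\cap L$ agrees on $C$ with a homeomorphism $h$ of $\R^d$ that moves points by at most $\epsilon$ and satisfies $h(L)=L$.
\end{theorem}

\begin{proof}
We have $f^{-1}(\partial L)=O\cap\partial L$. The cited theorem deforms $f$, through open embeddings with this property and without change outside a fixed compact subset of $O$, into an embedding $f_1$ that is the identity on $C$. Moreover $f_1$ tends to the inclusion when $f$ does. As the deformation has compact support, $f_1(O)=f(O)$. Take $h=f\circ f_1^{-1}$ on $f(O)$ and the identity elsewhere. This homeomorphism has compact support and preserves $\partial L$, so it preserves $L$.
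\end{proof}

\section{Main results}\label{results}

Unless stated otherwise, $\Sigma$ is nondegenerate in this section. We will classify all compact invariant sets not contained in $\{0\}$, and with them the eigensets.

\subsection{The relation $\ll$}\label{relation}

The following notation is borrowed from Lorentzian causality.

\begin{definition}
For $x,y\in X$, write $x\preceq y$ if $y\in\sg x$. Write $x\ll y$ if $x'\preceq y'$ for all $(x',y')$ in a neighborhood of $(x,y)$.
\end{definition}

The relation $\preceq$ is transitive, the relation $\ll$ is open in $X\times X$, and both are preserved by dilations.

\begin{lemma}\label{push}
If $g\in\intr\sg$, then $x\ll gx$ for all $x\in X$. Consequently $g$ maps the closure in $X$ of any invariant set $Y\subset X$ into the interior of $Y$.
\end{lemma}

\begin{proof}
By Proposition \ref{trichotomy}, the map $(x,g)\mapsto(x,gx)$ from $X\times G$ to $X\times X$ is a submersion. The image of $X\times\intr\sg$ is therefore open, which proves the first claim. If $x\in\overline Y$, a point of $Y$ close to $x$ reaches a whole neighborhood of $gx$.
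\end{proof}

Let $\mathcal C$ be the complete metric space of continuous $1$-periodic maps $M:\R\to\mm$, with the uniform distance. Denote by $\Phi(t,s)$ the transition matrix of $\dot x=M(t)x$ from time $s$ to time $t$. We call $M$ \emph{strict} if $\Phi(t,s)\in\intr\sg$ whenever $s<t$. The next lemma is an elementary relative of the existence of universal nonsingular controls \cite{So}.

\begin{lemma}\label{strict}
The strict maps are dense in $\mathcal C$.
\end{lemma}

\begin{proof}
Since $\intr\sg$ is an ideal, it suffices to consider rational $s<t$. By Baire's theorem we only need to show that, for each such pair, the condition $\Phi(t,s)\in\intr\sg$ is open and dense. It is open because $\Phi(t,s)\in G$ depends continuously on $M$, even in the $L^1$ norm on $[s,t]$.

Given $M\in\mathcal C$ and $\epsilon>0$, let $\mm'$ be the set of elements of $\mm$ within $\epsilon$ of $M(s)$. Choose $t'\in(s,t)$ with $t'<s+1$ and $M([s,t'])\subset\mm'$. By convexity, $\mm'$ has the same linear span as $\mm$. Proposition \ref{krener} and the ideal property give a piecewise constant map $[s,t']\to\mm'$ whose transition matrix lies in $\intr\sg$. Approximate it in $L^1$ by a continuous map into the convex set $\mm'$ that agrees with $M$ at $s$ and $t'$. Substituting this map periodically in $M$ changes $M$ by at most $2\epsilon$. For a good enough approximation it gives $\Phi(t',s)\in\intr\sg$, and hence $\Phi(t,s)\in\intr\sg$.
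\end{proof}

\subsection{A particular case}\label{particular}

We first treat star sets. For a continuous function $\rho:S^{d-1}\to[0,\infty)$, let
$$\St(\rho)=\{r\theta;\ \theta\in S^{d-1},\ 0\le r\le\rho(\theta)\}.$$

\begin{lemma}\label{zeroSets}
Let $W$ be a subspace of codimension $k\ge1$.
\begin{enumerate}
\item If $\rho^{-1}(0)=S^{d-1}\cap W$, then $\St(\rho)\approx T_k$.
\item If $\rho^{-1}(0)=S^{d-1}\cap(W-[0,\infty)e)$ with $e\notin W$, then $\St(\rho)\approx T_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\St(\rho)\approx\St(\rho')$ if $\rho$ and $\rho'$ have the same zeros. Put $\beta=2\max(\rho,\rho')$. On each ray where $\beta>0$, map $[0,\rho]$ onto $[0,\rho']$ and $[\rho,\beta]$ onto $[\rho',\beta]$ by increasing affine maps. Fix all other points. This bijection and its inverse are continuous on $X$, being the identity near any point of a ray where $\beta=0$. We obtain a homeomorphism of $X$ that is the identity outside a ball, and it extends to $\R^d$ by fixing $0$.

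After an orthogonal change of coordinates, the first item follows by taking $\rho'(\theta)=\Vert(\theta_1,\dots,\theta_k)\Vert$. For the second, choose orthonormal coordinates in which
$$W-[0,\infty)e=\{x;\ x_1\le0,\ Q(x)=0\},\qquad Q(x)=x_2^2+\dots+x_k^2,$$
with $Q=0$ if $k=1$. Let $\rho'(\theta)=\frac12\big(\theta_1+\sqrt{\theta_1^2+4Q(\theta)}\big)$, which has the required zeros. The inversion $x\mapsto x/\Vert x\Vert^2$ maps $\St(\rho')\setminus\{0\}$ onto $\{x_1+Q(x)\ge1\}$. The shear $x\mapsto(x_1+Q(x),x_2,\dots,x_d)$ maps this set onto $\{x_1\ge1\}$, and a second inversion gives $T_0\setminus\{0\}$. The shear is a homeomorphism of $\R^d$ fixing $0$, so the composition of the three maps extends to one as well.
\end{proof}

For the rest of this subsection, $D\not\subset\{0\}$ is a compact invariant star set. Fix a strict map $M$ and put
$$g=\Phi(1,0),\qquad \ww D=\pi(D\setminus\{0\}),\qquad \Omega=\bigcup_{n\ge0}\ww g^{\,-n}(\ww D).$$
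The next proof uses the distance to the origin as a clock for $M$.

\begin{lemma}\label{clock}
There is a continuous $\rho$ with $D\approx\St(\rho)$ and $\{\rho>0\}=\Omega$.
\end{lemma}

\begin{proof}
Let $c=1+\max_t\Vert M(t)\Vert$. The formula
$$H(e^{-ct}\theta)=e^{-ct}\,\pi(\Phi(t,0)\theta),\qquad t\in\R,\ \theta\in S^{d-1},$$
with $H(0)=0$, defines a homeomorphism of $\R^d$ that preserves the norm. For $s<t$ we have
\begin{equation}\label{twist}
H(e^{-ct}\theta)=\lambda\,\Phi(t,s)H(e^{-cs}\theta),\qquad
\lambda=e^{-c(t-s)}\frac{\Vert\Phi(s,0)\theta\Vert}{\Vert\Phi(t,0)\theta\Vert}\le e^{-(t-s)}.
\end{equation}
If $H(e^{-cs}\theta)\in D$, then Lemma \ref{push} and the star property give $H(e^{-ct}\theta)\in\intr D$. Thus the compact set $D'=H^{-1}(D)$ satisfies $\alpha x\in\intr D'$ for all $x\in D'\setminus\{0\}$ and $0<\alpha<1$. This makes $\rho(\theta)=\max\{r\ge0;\ r\theta\in D'\}$ lower semicontinuous, and compactness makes it upper semicontinuous. So $\rho$ is continuous and $D'=\St(\rho)$.

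If $\rho(\theta)>0$, then $H(e^{-cn}\theta)\in D$ for large integers $n$. This point has direction $\ww g^{\,n}(\theta)$, so $\theta\in\Omega$. Conversely, if $\theta\in\Omega$, then $\mu H(e^{-cn}\theta)\in D$ for some $n$ and some $\mu>0$. Apply \eqref{twist} with $s=n$ and with $t$ so large that $\lambda\le\mu$. It gives $H(e^{-ct}\theta)\in D$, so $\rho(\theta)>0$.
\end{proof}

We now identify $\Omega$. The argument adapts to the sphere the familiar description of the attractors of a linear map on projective space; compare \cite{CK}.

\begin{lemma}\label{basin}
One of the following holds.
\begin{enumerate}
\item There is a decomposition $\R^d=V\oplus W$, with $V\ne\{0\}$, such that $\Omega=S^{d-1}\setminus W$ and $V\subset[0,\infty)D$.
\item There is a decomposition $\R^d=V\oplus\R e\oplus W$ such that
$$\Omega=S^{d-1}\setminus(W-[0,\infty)e)\quad\text{and}\quad V+[0,\infty)e\subset[0,\infty)D.$$
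\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be the closure of $\ww D$. The cone $\pi^{-1}(\ww D)$ is invariant, so Lemma \ref{push} gives $\ww g(N)\subset\intr\ww D$. Therefore $N\subset\Omega=\ww g(\Omega)$, and $\Omega$ is the increasing union of the open sets $\ww g^{\,-n}(\intr\ww D)$. The iterates of a point of $\Omega$ eventually stay in the compact subset $\ww g(N)$ of $\intr\ww D$. Hence, if the distance between the iterates of two points tends to zero, both or neither belong to $\Omega$.

Write $\R^d=E_1\oplus\dots\oplus E_l$, where each $E_i$ is the real sum of the generalized eigenspaces of $g$ for the eigenvalues of one modulus, and the moduli decrease with $i$. If $x_i$ is the first nonzero component of $x\in X$, then $\Vert g^n(x-x_i)\Vert/\Vert g^nx_i\Vert\to0$. Thus
\begin{equation}\label{leading}
\pi(x)\in\Omega\iff\pi(x_i)\in\Omega.
\end{equation}

Put $S_i=S^{d-1}\cap E_i$. We claim that if $\dim E_i\ge2$ and $\Omega$ meets $S_i$, then $S_i\subset\Omega$. In this situation $N_i=N\cap S_i$ is a nonempty compact set, which $\ww g$ maps into its interior relative to $S_i$. The same is true for any linear map $g'$ of $E_i$ close enough to $g|_{E_i}$. Put $g|_{E_i}$ in rational canonical form, and perturb each companion block so that its eigenvalues become simple, while staying on the same circle and symmetric under conjugation. The resulting $g'$ is a multiple of an orthogonal map for some inner product. So $\ww{g'}$ is an isometry for a compatible metric on $S_i$. An isometry of a compact metric space into itself is onto, and therefore $N_i=\ww{g'}(N_i)$ is open in $S_i$. As $S_i$ is connected, $N_i=S_i$, which proves the claim.

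By \eqref{leading}, $\Omega$ meets some $S_j$. Take the largest such $j$, choose $e\in\Omega\cap S_j$, and put $W=\bigoplus_{i>j}E_i$. If $i<j$ and $v\in S_i$, then $\pi(\epsilon v+e)\in\Omega$ for small $\epsilon>0$, so $v\in\Omega$ by \eqref{leading}. If $S_j\subset\Omega$, put $V=\bigoplus_{i\le j}E_i$. Otherwise $E_j=\R e$, $-e\notin\Omega$ and $\ww g(e)=e$, and we put $V=\bigoplus_{i<j}E_i$. In each case \eqref{leading} gives the stated form of $\Omega$.

Finally, let $K$ be the set of unit vectors of $V$ in the first case, and of $V+[0,\infty)e$ in the second. It is a compact subset of $\Omega$ with $\ww g(K)=K$. Hence $K=\ww g^{\,n}(K)\subset\ww D$ for large $n$.
\end{proof}

\begin{proposition}\label{starCase}
Either $p(D)+q(D)=d$, $p(D)\ge1$ and $D\approx T_{p(D)}$, or $p(D)+q(D)=d-1$ and $D\approx T_0$.
\end{proposition}

\begin{proof}
Since $\ww D\subset\Omega$, both cases of Lemma \ref{basin} give $p(D)\ge\dim V$ and $q(D)\ge\dim W$. In the first case these are equalities because $p(D)+q(D)\le d$.

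In the second case, a subspace of dimension greater than $\dim V$ contains a line of $\R e\oplus W$. It therefore contains a nonzero point of $W-[0,\infty)e$, which is outside $[0,\infty)D$. Likewise, a subspace of dimension greater than $\dim W$ contains a nonzero point of $V+[0,\infty)e$, and so it meets $D\setminus\{0\}$. Thus equality holds again. Lemmas \ref{clock} and \ref{zeroSets} now give the result.
\end{proof}

\subsection{Nearby invariant sets}\label{nearby}

To keep control near the origin, we give $X$ the metric
$$\dist(x,y)=\Vert\pi(x)-\pi(y)\Vert+\big|\ln\Vert x\Vert-\ln\Vert y\Vert\big|.$$
Its closed balls are compact, and dilations are isometries. Denote by $N_r(C)$ the open $r$-neighborhood of $C$. In this subsection $Y$ and $Y'$ are invariant sets that are closed in $X$. They are \emph{$\delta$-close} if $Y\subset N_\delta(Y')$ and $Y'\subset N_\delta(Y)$. A \emph{$(Y,Y')$-map} on an open set $O\subset X$ is an open embedding $f:O\to X$ with $f^{-1}(Y')=O\cap Y$. Its \emph{size} is $\sup_{x\in O}\dist(f(x),x)$.

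\begin{lemma}\label{extension}
There is $r_0>0$ such that, for all $r\in(0,r_0]$ and $\epsilon>0$, some $\delta>0$ has the following property. Let $Y,Y'$ be $\delta$-close, let $x\in X$, and let $C\subset\overline{N_{2r_0}(x)}$ be compact, possibly empty. Then every $(Y,Y')$-map $f$ on $N_r(C)$ of size at most $\delta$ agrees on $C$ with a $(Y,Y')$-map on $N_{3r_0}(x)$ of size at most $\epsilon$.
\end{lemma}

\begin{proof}
We first construct charts in which all closed invariant sets are epigraphs. Let $\theta\in S^{d-1}$. By accessibility, some element of $\mm$ does not annihilate $\theta$. By Lemma \ref{strict} there is a strict $M$ with $M(0)\theta\ne0$. Let $J$ be a linear isomorphism from $\R^{d-1}$ onto $(M(0)\theta)^\perp$. For small $\tau>0$, the inverse function theorem shows that the $C^1$ map
$$\psi(y,t)=\Phi(\tau t,0)(\theta+\tau Jy),\qquad (y,t)\in[-1,1]^{d-1}\times[-1,1],$$
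is an embedding into $X$. By Lemma \ref{push}, $\psi(y,s)\ll\psi(y,t)$ whenever $s<t$.

Finitely many of the open sets $\psi((-1,1)^d)$ cover $S^{d-1}$. Choose $r_0$ so that each ball $N_{4r_0}(x)$ with $\Vert x\Vert=1$ lies in one of them. Dilations preserve the class of closed invariant sets, so we may assume $\Vert x\Vert=1$. As there are finitely many charts, we may also fix $\psi$.

Define
$$a_Y(y)=\min\big(\{t\in[-1,1];\ \psi(y,t)\in Y\}\cup\{1\}\big).$$
For $|t|<1$ we have $\psi(y,t)\in Y$ if and only if $t\ge a_Y(y)$. We claim that for each $\epsilon'\in(0,1)$ there is $\delta'>0$, independent of $Y$ and $Y'$, such that
\begin{equation}\label{modulus}
Y\subset N_{\delta'}(Y'),\quad \Vert y-y'\Vert<\delta'\quad\Longrightarrow\quad a_{Y'}(y')\le a_Y(y)+\epsilon'.
\end{equation}
Indeed, the pairs $(\psi(y,t),\psi(y,t+\epsilon'))$ with $t\le1-\epsilon'$ form a compact subset of the open relation $\ll$. If $t=a_Y(y)\le1-\epsilon'$, there is a point of $Y'$ within $\delta'$ of $\psi(y,t)$. For uniformly small $\delta'$ it reaches $\psi(y',t+\epsilon')$, which therefore lies in $Y'$. If $a_Y(y)>1-\epsilon'$, there is nothing to prove.

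Define an embedding $\kappa_Y$ of the image of $\psi$ into $[-2,2]^d$ by
$$\kappa_Y(\psi(y,t))=(y,\,t-a_Y(y)).$$
A point of $N_{4r_0}(x)$ lies in $Y$ if and only if its image lies in $L$. By \eqref{modulus}, the maps $\kappa_Y$ and $\kappa_Y^{-1}$ have a modulus of continuity independent of $Y$. Also $\sup\Vert\kappa_Y-\kappa_{Y'}\Vert$ tends to zero with $\delta$, uniformly over $\delta$-close pairs.

There is $\eta>0$, independent of $x$ and $Y$, such that for $z\in N_{3r_0}(x)$ the open set $\kappa_Y(N_r(z))$ contains the open Euclidean ball of radius $2\eta$ around $\kappa_Y(z)$. Indeed, the boundary of this open set lies in $\kappa_Y(\partial N_r(z))$, and the modulus of continuity of $\kappa_Y^{-1}$ keeps the latter set away from $\kappa_Y(z)$.

Fix a grid of closed cubes of diameter less than $\eta$. Let $C'$ be the union of the cubes meeting $\kappa_Y(C)$, and let $O'$ be the open Euclidean $\eta$-neighborhood of $C'$. Then $O'\subset\kappa_Y(N_r(C))$, and only finitely many pairs $(C',O')$ can occur. If $\delta<r_0$, the open embedding $\tilde f=\kappa_{Y'}\circ f\circ\kappa_Y^{-1}$ is defined on $O'$ and satisfies $\tilde f^{-1}(L)=O'\cap L$. It tends to the inclusion as $\delta\to0$, uniformly in $x,Y,Y',C$ and $f$.

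Apply Theorem \ref{deformation} to the finitely many pairs $(C',O')$. For small $\delta$ it gives a homeomorphism $h$ of $\R^d$ that preserves $L$, agrees with $\tilde f$ on $C'$, and is as close to the identity as we wish. If $C$ is empty, take $h=Id$. Then $h(\kappa_Y(z))$ is uniformly close to $\kappa_{Y'}(z)$ for $z\in N_{3r_0}(x)$, and in particular lies in $\kappa_{Y'}(N_r(z))$. So $\kappa_{Y'}^{-1}\circ h\circ\kappa_Y$ is defined on $N_{3r_0}(x)$, and for small $\delta$ it is the required map.
\end{proof}

We glue these maps by the scheme used in Perelman's stability theorem; see \cite[Section 4]{K}. The uniformity in Lemma \ref{extension} lets us do so on the noncompact space $X$.

\begin{proposition}\label{stability}
For every $\epsilon>0$ there is $\delta>0$ such that, whenever $Y$ and $Y'$ are $\delta$-close, a homeomorphism of $X$ of size at most $\epsilon$ maps $Y$ onto $Y'$. In particular, $Y\cup\{0\}\approx Y'\cup\{0\}$.
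\end{proposition}

\begin{proof}
Let $\{x_i\}$ be a maximal $r_0$-separated subset of $X$, so that the balls $N_{r_0}(x_i)$ cover $X$. By compactness and dilation invariance, the number of these points in a ball of radius $6r_0$ is uniformly bounded. We can therefore divide them into finitely many classes, say $n$, so that the balls $N_{3r_0}(x_i)$ in each class are pairwise disjoint. Let $Z_j$ be the union of the balls $N_{r_0}(x_i)$ in the first $j$ classes, and put $r_j=4^{-j}r_0$.

We prove by induction on $j$ that, for every $\epsilon>0$, all sufficiently close pairs $Y,Y'$ admit a $(Y,Y')$-map on $N_{r_j}(Z_j)$ of size at most $\epsilon$. For $j=0$ the domain is empty.

Assume the statement for $j$. We may suppose $2\epsilon<r_{j+1}$. Let $\delta\le\epsilon$ be given by Lemma \ref{extension} for $r=r_j/2$. Take $Y,Y'$ to be $\delta$-close, and so close that there is a $(Y,Y')$-map $f$ on $N_{r_j}(Z_j)$ of size at most $\delta$. For each $x_i$ in class $j+1$, the lemma gives a $(Y,Y')$-map $f_i$ on $N_{3r_0}(x_i)$, of size at most $\epsilon$, that agrees with $f$ on
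$$C_i=\overline{N_{r_j/2}(Z_j)}\cap\overline{N_{2r_0}(x_i)}.$$
Define $f'$ to be $f$ on $N_{r_j/2}(Z_j)$ and $f_i$ on each $N_{2r_0}(x_i)$. This is a well-defined continuous open map of size at most $\epsilon$, and $f'(z)\in Y'$ if and only if $z\in Y$. Its domain contains $N_{r_{j+1}}(Z_{j+1})$. Two points of the latter set with the same image are at distance less than $r_{j+1}$. They then both lie in $N_{r_j/2}(Z_j)$, or both in one ball $N_{2r_0}(x_i)$, and so they coincide. This completes the induction.

For $j=n$ we obtain an open embedding of $X$ into $X$ of finite size. It is proper, so its image is also closed, and it is onto because $X$ is connected. It changes norms by a bounded factor, and hence extends to a homeomorphism of $\R^d$ fixing $0$.
\end{proof}

\subsection{The general case}\label{general}

It remains to join an invariant set $D$ to $[0,1]D$ in finitely many small steps. The next lemma shows that a point reached after sufficiently many interior steps can also be reached with any smaller length.

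\begin{lemma}\label{shrink}
Let $h=h_1^2$ with $h_1\in\intr\sg$. There is $n\ge1$ such that $x\preceq\lambda y$ for all $x\in X$, $y\in(\sg h)^nx$ and $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}
We have $x\ll h_1x\ll hx$. By compactness of the sphere and dilation invariance, there is $c>0$ such that $x\preceq z\preceq hx$ whenever $\dist(z,h_1x)\le2c$. Choose a finite set $P\subset S^{d-1}$ that comes within $c$ of every unit vector. For each $x\in X$ there is then a point $z(x)$, with $\Vert z(x)\Vert=\Vert h_1x\Vert$ and direction in $P$, such that
\begin{equation}\label{wiggle}
x\preceq\mu z(x)\preceq hx\qquad\text{for all }\mu\in[e^{-c},1].
\end{equation}

For $\theta\in P$, let $\Lambda_\theta=\{\mu>0;\ \theta\preceq\mu\theta\}$. This is a multiplicative semigroup, and it lies in $(0,1]$ because $\sg$ is bounded. If it contains an interval $[a,b]$ with $a<b$, then it contains all the intervals $[a^k,b^k]$. Consecutive ones overlap for large $k$, so $\Lambda_\theta$ contains all small positive numbers. As $P$ is finite, there is $\lambda_0>0$ such that $(0,\lambda_0]\subset\Lambda_\theta$ whenever $\Lambda_\theta$ has nonempty interior. Choose $n>|P|$ with $e^{-cn}\le\lambda_0$.

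Let $x_0=x$, $x_i\in\sg hx_{i-1}$ and $x_n=y$, and put $z_i=z(x_{i-1})$. By \eqref{wiggle},
$$x_{i-1}\preceq\mu z_i\preceq\mu x_i\qquad\text{for all }\mu\in[e^{-c},1].$$
Hence $x\preceq\mu^ny$ for these $\mu$, which settles the case $\lambda\ge e^{-cn}$.

Since $n>|P|$, there are $i<j$ such that $z_i$ and $z_j$ have the same direction $\theta$. We have $z_i\preceq x_{j-1}\preceq\mu z_j$ for all $\mu\in[e^{-c},1]$, so $\Lambda_\theta$ has nonempty interior. For $\lambda\le\lambda_0$ it follows that $x\preceq z_i\preceq\lambda z_i\preceq\lambda y$.
\end{proof}

\begin{proposition}\label{hull}
If $D\not\subset\{0\}$ is compact and invariant, then $D\approx[0,1]D$.
\end{proposition}

\begin{proof}
Let $\delta$ be given by Proposition \ref{stability} for $\epsilon=1$. By Proposition \ref{krener}, we can choose $h_1\in\intr\sg$ so close to the identity that $h=h_1^2$ satisfies $\dist(hx,x)<\delta$ for all $x\in X$. Put
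$$Y=D\setminus\{0\},\qquad Y_0=(0,1]Y,\qquad Y_j=\overline{(\sg h)^jY_0},$$
with closures taken in $X$. These sets are invariant and closed in $X$, and $hY_j\subset Y_{j+1}\subset Y_j$. Therefore $Y\cup Y_j$ and $Y\cup Y_{j+1}$ are $\delta$-close.

For $n$ as in Lemma \ref{shrink} we have $(\sg h)^nY_0=(0,1](\sg h)^nY\subset Y$. Thus $Y_n\subset Y$, and also $0\in D$. The finite chain $Y\cup Y_0,\dots,Y\cup Y_n$ goes from $Y_0$ to $Y$, and Proposition \ref{stability} applies to each step.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$, let $U$ be compact and convex, and assume that $\ww\Sigma$ is accessible and that $\Sigma$ is neither conformal nor spiral. Then every eigenset $D$ satisfies exactly one of the following.
\begin{enumerate}
\item $p(D)+q(D)=d$, $p(D)\ge1$ and $D\approx T_{p(D)}$.
\item $p(D)+q(D)=d-1$ and $D\approx T_0$.
\end{enumerate}
The same holds for every compact invariant set $D\not\subset\{0\}$.
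\end{theorem}

\begin{proof}
The set $[0,1]D$ is a compact invariant star set with the same numbers $p$ and $q$ as $D$. Apply Propositions \ref{hull} and \ref{starCase}.
\end{proof}

\begin{corollary}\label{shape}
Under the hypotheses of Theorem \ref{main}, every eigenset $D$ is contractible and is the closure of its interior. The set $\partial D\setminus\{0\}$ is a locally flat hypersurface, homeomorphic to $\R^{d-1}$ or to $S^{k-1}\times\R^{d-k}$ for some $1\le k\le d$. If $\ww\Sigma$ is controllable, then $D\approx T_d$. If $D$ lies in a convex cone containing no line, then $D\approx T_0$. In both of these cases $D$ is a closed topological ball.
\end{corollary}

\begin{proof}
Each model is of the form $\St(\rho)$, and its boundary without the origin is the radial graph of $\rho$ over $\{\rho>0\}$. This gives the first assertions. In the last two cases $p(D)=d$ and $p(D)=0$, respectively.
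\end{proof}

The theorem also applies to invariant sets on the sphere. Here nondegeneracy is not needed.

\begin{corollary}\label{sphere}
Assume that $\ww\Sigma$ is accessible, and let $N\subset S^{d-1}$ be a nonempty closed forward invariant set of $\ww\Sigma$, for instance an invariant control set. Then $\intr N$ is homeomorphic to $\R^{d-1}$ or to $S^{k-1}\times\R^{d-k}$ for some $1\le k\le d$.
\end{corollary}

\begin{proof}
Put $c=\max_U\Vert F(u)\Vert$, and replace $F(U)$ by the convex hull of $0$, $-Id$ and $F(U)-c\,Id$. Like any compact convex set of matrices, this defines a system of the form \eqref{system}. It has the same orbits on the sphere as before, and its trajectories do not increase the norm. Since the zero matrix is available, $D=[0,1]N$ is an eigenset with exponent $0$. Since $-Id$ is available, the new system is nondegenerate. By Corollary \ref{shape}, it suffices to show that $\intr N$ is homeomorphic to
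$$\partial D\setminus\{0\}=N\cup(0,1]\partial N,$$
where $\partial N$ is taken in the sphere.

Choose a strict map for the new system, and let $\gamma_t$ be the action of $\Phi(0,-t)$ on the sphere. For $s<t$ we have $\Phi(0,-t)=\Phi(0,-s)\Phi(-s,-t)$, so $\gamma_t(N)\subset\gamma_s(\intr N)$ by Lemma \ref{push}. It follows that each point of $\intr N\setminus\gamma_1(N)$ lies in $\gamma_t(\partial N)$ for exactly one $t\in(0,1)$. Send $\theta\in N$ to $\gamma_1(\theta)$, and send $t\theta\in(0,1]\partial N$ to $\gamma_t(\theta)$. This is a continuous bijection onto $\intr N$. It is proper, since the images approach $\partial N$ as $t\to0$, and so it is a homeomorphism.
\end{proof}

The first example shows that no model can be removed from the list.

\begin{example}\label{all}
Fix $1\le k\le d$ and write $z=(x,y)\in\R^k\times\R^{d-k}$. Let $F(U)$ be the closed ball of radius $1/4$, in the operator norm, around the matrix $A$ given by $A(x,y)=(0,-y)$. Then $\mathfrak g$ consists of all matrices, so $\ww\Sigma$ is accessible and $\Sigma$ is nondegenerate. By \eqref{growth}, $R\ge0$. Wherever $\Vert y\Vert\ge\Vert x\Vert$, trajectories satisfy
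$$\frac{d}{dt}\big(\Vert x\Vert^2-\Vert y\Vert^2\big)\ge\frac12\Vert z\Vert^2,\qquad \frac{d}{dt}\Vert z\Vert^2\le-\frac12\Vert z\Vert^2.$$
Thus the cone $K=\{\Vert y\Vert\le\Vert x\Vert\}$ is invariant.

Let $D$ be an eigenset. If $z\in D\setminus K$, then $e^{tR}z$ is reached from $D$ in time $t$ by a trajectory outside $K$. This gives $\Vert z\Vert\le e^{-t/4}\max_{w\in D}\Vert w\Vert$ for all $t>0$, which is impossible. So $D\subset K$ and $q(D)\ge d-k$.

The flow of $A$ shows that the closure of $\pi(D\setminus\{0\})$ contains a unit vector of $\R^k\times\{0\}$. If $k\ge2$ it contains all of them, since we may add to $A$ small skew-symmetric maps of $\R^k$. The exponential map is a local diffeomorphism at $A$, so $e^{-R}e^A\in\intr\sg$. This matrix fixes the directions just found, and by Lemma \ref{push} they belong to $\pi(D\setminus\{0\})$. Hence for $k\ge2$ every eigenset has $p(D)=k$ and $q(D)=d-k$, and is equivalent to $T_k$.

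For $k=1$, the two halves of $K$ are separately invariant. The intersection of $D$ with one of them is thus an eigenset $D_+$. It has $p(D_+)=0$, so $D_+\approx T_0$. The eigenset $D_+\cup(-D_+)$ has $p=1$ and $q=d-1$, so it is equivalent to $T_1$.
\end{example}

The second example shows why we did not argue with a feedback flow, and that the homeomorphisms cannot in general be taken bi-Lipschitz.

\begin{example}\label{rough}
In $\R^3$, let $A=0$, $U=\{|u_2|\le u_1\le1\}$ and
$$B_1=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&-1\end{pmatrix},\qquad
B_2=\begin{pmatrix}0&0&1\\0&0&0\\-1&0&0\end{pmatrix}.$$
The skew-symmetric part of $B_1$ is an eigenvector of $(\operatorname{ad}B_2)^2$ with eigenvalue $-1$. Its symmetric part is a sum of eigenvectors with eigenvalues $0$ and $-4$. The Lie algebra generated by $B_1$ and $B_2$ therefore contains the skew-symmetric part, and so it contains $\mathfrak{so}(3)$. Thus $\ww\Sigma$ is accessible.

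Along trajectories, $\frac{d}{dt}\Vert x\Vert^2=-2u_1x_3^2$. As $0\in U$, we get $R=0$, and $\overline{\sg C}$ is an eigenset for every nonempty compact $C\subset X$. The system is nondegenerate because $B_1$ has nonzero trace. To compute $\overline{\sg C}$ it suffices, after reparametrizing time, to use piecewise constant controls with $u_1=1$.

\emph{Every continuous feedback $u:X\to U$ has a nonzero equilibrium.} At the point $(1,s,0)$ the vector field equals $(0,0,u_1s-u_2)$. Its last coordinate is nonpositive at $s=-1$ and nonnegative at $s=1$, so it vanishes for some $s$.

\emph{Some eigensets are not star sets.} Let $e_3=(0,0,1)$. There is $t_0>0$ such that all trajectories from $e_3$ with $u_1=1$ satisfy $x_3>1/2$, and hence $x_2<0$, for $0<t\le t_0$. After that time they satisfy $\Vert x\Vert^2\le1-t_0/2$. Since $\dot x_2\le-1/2$ on $[0,t_0]$, the set $\overline{\sg e_3}$ omits $\lambda e_3$ for $\lambda<1$ close to $1$.

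\emph{For every $\alpha<5/2$ there is an eigenset whose boundary has Hausdorff dimension greater than $\alpha$.} Kirchheim and Serra Cassano \cite{KS} construct an intrinsic regular surface $Z$ in the first Heisenberg group with Euclidean Hausdorff dimension $5/2$. Intrinsic regularity means that $Z$ is locally the zero set of a continuous function $f$ whose horizontal gradient is continuous and nonzero. Such a function is $C^1$ along smooth horizontal curves and obeys the chain rule there. Choose a point of $Z$ all of whose neighborhoods in $Z$ have dimension greater than $\alpha$.

We have $\det(B_1x,B_2x,[B_1,B_2]x)=x_1x_3^2$. So the planes spanned by $B_1x$ and $B_2x$ form a contact structure near $w=(1,0,1)$. By Darboux's theorem we can identify a neighborhood of the chosen point with a neighborhood $O$ of $w$, matching the two points and the two plane fields. Automorphisms of the Heisenberg group induce all invertible linear maps of a horizontal plane. We may thus suppose that the derivatives of $f$ at $w$ along $B_1w$ and $B_2w$ are $-1$ and $0$. After shrinking $O$, we have $x_3>1/2$ in $O$, and $f$ decreases strictly along all piecewise smooth trajectories in $O$ with $u_1=1$.

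Trajectories with $u_1=1$ starting near $w$ remain in $O$ for a fixed time $t_0$, during which $\Vert x\Vert^2$ drops by at least $t_0/2$. Let $C$ be a small compact neighborhood of $w$ in $Z$ on which $\Vert x\Vert^2$ varies by less than $t_0/4$, and let $D=\overline{\sg C}$. Then all points of $D$ near $C$ satisfy $f\le0$. Flowing backwards along $B_1$ shows that each point of $C$ is a limit of points where $f>0$. Hence $C\subset\partial D$, as required.

For $\alpha\ge2$, no Lipschitz homeomorphism of $\R^3$ maps one of the models onto this eigenset. By Theorem \ref{main}, it is nevertheless equivalent to one of them.
\end{example}

\end{document}
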